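# The Price of Manipulation in Individually Fair Strategic Classification, for Every $\ell_p$ Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An individually fair rule can lose accuracy when people alter their features to obtain a positive decision. We determine the worst-case loss with no assumption on the data and no restriction on the classifier. Suppose the rule is $M$-Lipschitz and individuals can afford to move a distance $r$ in the $\ell_p$ norm on $\mathbb R^d$. The loss has order $\min\{1,Mr\,d^{-\alpha(p)}\}$, where $\alpha(p)=1/p$ for $2\le p\le\infty$, $\alpha(p)=1/2$ for $1<p\le2$, and $\alpha(1)=0$. The bounds match up to constants for $p\ge2$ and up to a factor $O_p(\log^{2/p}d)$ for $p<2$. Thus dimension gives polynomial protection against manipulation exactly when the norm is strictly convex. The upper bound converts any Lipschitz rule into a randomized classifier that is individually fair in both outcome and effort. The lower bounds hold even for unfair classifiers. The conversion also extends to group fairness constraints.

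## 1 Introduction

Classifiers used in lending, hiring and admissions are applied to people who can react to them. Strategic classification [1] models this as a game in which an institution announces a classifier and each individual may pay to change their features. Individual fairness [2] asks that similar people have similar chances of acceptance. When people manipulate, the effort that a classifier demands of them also becomes a fairness concern [3].

Zuo and Khalili [4] brought these requirements together. They showed that deterministic thresholds violate individual fairness in outcome and in effort, and that a random threshold with bounded density restores both. Their cost depends on a single score, which also orders individuals by qualification. They name this assumption and the restriction to thresholds as limitations. It excludes the standard setting in which many features can be changed and the cost depends on a norm.

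For norm costs, much of the theory concerns learning within a fixed hypothesis class [5, 6]. Less is known about what the best of all classifiers can achieve. Trachtenberg and Rosenfeld [7] showed that universal approximators cease to be universal under strategic behavior. They also gave, in every dimension, separable distributions on which no classifier beats the majority label. Randomization that is hidden from individuals can improve accuracy [8, 9]. These results do not quantify how much of the accuracy of a fair rule survives manipulation.

In this work, we answer that question for every $\ell_p$ cost. For $1<p<\infty$, every Lipschitz rule can be reproduced against strategic individuals, uniformly on $\mathbb R^d$, with an error that decays polynomially in $d$. The classifier is announced in full, makes a binary decision on every report, and keeps the Lipschitz constant of the rule. We prove lower bounds with the same exponent for every $p$. They show that the polynomial decay disappears at $p=\infty$ and, discontinuously, at $p=1$.

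The proofs build on several earlier ideas. That costly falsification can help a designer is known in economics [10]. Our construction combines random coverings [11] with a midpoint argument of the kind Alon, Moitra and Sudakov use for induced matchings [12]. Contraction toward a nearest center comes from the study of parallel sets [13, 14]. The range $p<2$ is the hardest part. There we use a multilevel lattice of Barnes–Sloane type [15], a discrete version of the contraction argument, and a compression step inspired by Minty's parametrization of monotone maps [16].

## 2 Notations and Preliminaries

### 2.1 Strategic Classification

Features $X\in\mathbb R^d$, with $d\ge2$, and a label $Y\in\{0,1\}$ are drawn from a distribution $\mathcal D$. Changing $x$ to $x'$ leaves the label unchanged and costs
$$c(x,x')=g(\|x'-x\|).$$
Here $\|\cdot\|$ is a norm and $g$ is continuous, strictly increasing and unbounded, with $g(0)=0$.

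A classifier $f$ is the indicator of a closed set $S$. An individual maximizes $f(x')-\lambda c(x,x')$ and breaks ties in favor of acceptance. Put $r=g^{-1}(1/\lambda)$. The individuals who end up accepted form the **effective region** $\{x:\operatorname{dist}(x,S)\le r\}$.

### 2.2 Randomized Classifier

A randomized classifier $\mathscr F$ draws $S$ at random. As in [4], individuals respond to the classifier that is drawn. The expected outcome is
$$\hat Y_{\mathscr F}(x)=\Pr\{\operatorname{dist}(x,S)\le r\}.$$
A **rule** is a function $h:\mathbb R^d\to[0,1]$, and its error is $e(h)=\mathbb E|h(X)-Y|$. The error of $\mathscr F$ is $e(\hat Y_{\mathscr F})$.

### 2.3 Best Response Cost

The best response cost (BRC) of [4] is the expected effort
$$c_{\mathscr F}(x)=\mathbb E\big[g(\operatorname{dist}(x,S))\,\mathbf 1[\operatorname{dist}(x,S)\le r]\big].$$

### 2.4 Individual Fairness

We call $\mathscr F$ **$(M,M_c)$-fair** if $\hat Y_{\mathscr F}$ is $M$-Lipschitz and $c_{\mathscr F}$ is $M_c$-Lipschitz with respect to $\|\cdot\|$. If nobody could manipulate, the institution could use any $M$-Lipschitz rule [2]. This gives the benchmark.

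**Definition 2.1.** The *price of manipulation* is
$$\Pi=\sup_{\mathcal D}\Big[\inf_{\mathscr F\ (M,\,2M/\lambda)\text{-fair}}e(\hat Y_{\mathscr F})\;-\inf_{h\ M\text{-Lipschitz}}e(h)\Big].$$

## 3 The Price of Manipulation

The following theorem is our main result.

**Theorem 3.1.** Let $\|\cdot\|=\|\cdot\|_p$. There are constants $c_p,C_p>0$, depending only on $p$, such that for all $d,M,g,\lambda$,
$$c_p\min\{1,Mr\,\underline s_p(d)\}\ \le\ \Pi\ \le\ C_p\min\{1,Mr\,\overline s_p(d)\},$$
where

| Norm | $\underline s_p(d)$ | $\overline s_p(d)$ |
|---|---|---|
| $p=1$ | $(\ln d)^{-2}$ | $1$ |
| $1<p<2$ | $d^{-1/2}(\ln d)^{-2/p}$ | $d^{-1/2}$ |
| $2\le p\le\infty$ | $d^{-1/p}$ | $d^{-1/p}$ |

A linear change of coordinates extends the theorem to weighted $\ell_p$ norms and Mahalanobis norms. The lower bound follows from a stronger statement that does not involve fairness.

**Theorem 3.2.** For every $p\in[1,\infty]$ there is $c_p>0$ such that, for every $d$, some distribution has the following properties.

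1. The supports of the two classes are at $\ell_p$ distance at least $c_p\,r\,\underline s_p(d)$.
2. $\Pr\{Y=1\}\ge1/129$.
3. No deterministic or randomized classifier has smaller error than rejecting everyone.

For $p\ge2$, pieces of three parallel hyperplanes suffice. For $p<2$ they give only $d^{-1/p}$. The difficulty is that a classifier can make individuals spend their budget on any subset of the coordinates, and the subset can vary from person to person. Our distribution lives on a lattice that is dense in every sufficiently large coordinate subspace, which defeats all these choices at once.

## 4 Individual Fairness with Respect to Outcome and BRC

We now construct the classifier behind the upper bound. It applies to every norm satisfying the following condition.

**Assumption 4.1.** There are $q\ge2$ and $K\ge1$ such that, for all $u,v$,
$$\|u+v\|^q+K^{-q}\|u-v\|^q\le2^{q-1}\big(\|u\|^q+\|v\|^q\big).\tag{1}$$

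For $\ell_p$, this holds with $(q,K)=(p,1)$ when $2\le p<\infty$ [17], and with $(q,K)=(2,(p-1)^{-1/2})$ when $1<p\le2$ [18].

The institution publishes a random, locally finite set $Z$ of **anchors**. Individuals are meant to move halfway to their nearest anchor $z$, so a report $y$ is treated as coming from $2y-z$. The anchors are spaced so that this move uses almost the whole budget. Inequality (1) then leaves little room to impersonate someone else.

Given an $M$-Lipschitz rule $h$, define the score
$$l_Z(y)=\max\Big\{h(y)-Mr,\ \ \max_{z}\Big[h(2y-z)-2KM\big(\|y-z\|^q-r^q\big)_+^{1/q}\Big]\Big\},\tag{2}$$
where $z$ ranges over the anchors nearest to $y$. The first term lets clearly qualified individuals pass without moving.

> **Algorithm 1: Converting a fair rule into a fair strategic classifier**
>
> **Input:** an $M$-Lipschitz rule $h$ and constants $r,q,K$.
>
> 1. Draw a homogeneous Poisson process $Z$ with, on average, one point per ball of radius $2r$.
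> 2. Independently draw $T$ uniformly from $[0,1]$.
>
> **Output:** the acceptance set $S=\{y:l_Z(y)\ge T\}$.

**Theorem 4.1.** Under Assumption 4.1, put $\varepsilon=24KMr\,d^{-1/q}$. The classifier $\mathscr F$ of Algorithm 1 is $(M,2M/\lambda)$-fair, and for every $x\in\mathbb R^d$,
$$|\hat Y_{\mathscr F}(x)-h(x)|\le\varepsilon,\qquad c_{\mathscr F}(x)\le(Mr+\varepsilon)/\lambda .$$
An individual at $x$ who can move a distance $\rho$ instead of $r$ is accepted with probability within $\varepsilon+8KM|\rho^q-r^q|^{1/q}$ of $h(x)$.

The conversion uses no data. Any accuracy guarantee for a learned Lipschitz rule therefore carries over to the strategic setting, with the same sample size and an additional error $\varepsilon$.

### 4.1 A Linear-Time Randomized Classifier

With a grid of anchors, the nearest anchor is found by rounding.

**Theorem 4.2.** For $\ell_p$ with $1<p<\infty$, let $Z$ be a uniformly shifted cubic grid of spacing $4r((p+1)/d)^{1/p}$. Then Theorem 4.1 holds with $\varepsilon=16KMr\,d^{-1/(2q)}$.

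Outside the null set of rounding ties, evaluating (2) then takes $O(d)$ operations and two calls to $h$.

### 4.2 Separated Classes

For separated classes, the midpoint idea gives exponentially small error. In the Euclidean case it attains the exact exponent.

**Theorem 4.3.** Under Assumption 4.1, let $0<\gamma\le r$ and $\beta=\big(1-(\gamma/(2Kr))^q\big)^{d/q}$. If the supports of the classes are at distance at least $\gamma$, some deterministic classifier has error at most $\beta\ln(e/\beta)$. For the Euclidean norm, with $(q,K)=(2,1)$, there is such a distribution on which every classifier has error at least $\beta/(4\sqrt d)$.

## 5 Extension to Group Fairness

Suppose that each individual has an observed group $A$ that cannot be changed. Group $a$ has its own cost function $g_a$ and budget $r_a$. As in [4], we use one classifier per group and require individual fairness within each group.

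The **disparity** is the largest difference in acceptance rate between two groups. The rates are unconditional for statistical parity, conditional on $Y=1$ for equal opportunity, and conditional on each label for equalized odds.

**Theorem 5.1.** Under Assumption 4.1, let $h=(h_a)$ be $M$-Lipschitz rules with disparity at most $\Omega$, and put $\varepsilon=24KMd^{-1/q}\max_ar_a$. There are $(M,2M/\lambda)$-fair classifiers with error at most $e(h)+\varepsilon$ and disparity at most $\Omega+2\varepsilon$. For statistical parity, disparity at most $\Omega$ is attainable with error at most $e(h)+2\varepsilon$.

For a finite population, the best such $h$ solves a linear program [2] and extends to $\mathbb R^d$ with the same Lipschitz constant [19]. The outcome of any strategic classifier meeting the fairness constraints is feasible for this program. Theorem 5.1 therefore competes with all of these classifiers.

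## 6 Conclusion

We determined the exponent of the price of manipulation for individually fair classification under every $\ell_p$ cost. For $1<p<\infty$, a random threshold on a randomized score attains it while being fair in both outcome and effort. For $p=1$ and $p=\infty$, no classifier obtains a polynomial benefit from dimension in the worst case.

## 7 Limitations

A polylogarithmic gap remains for $p<2$, and the linear-time classifier attains only half of the optimal exponent. The construction assumes a known norm and continuously adjustable features. Its full rate requires budgets known to relative accuracy $O(1/d)$. Individuals close to the threshold may spend almost all of their gain on manipulation. The lower bounds concern announced classifiers and do not cover the hidden randomization of [8, 9]. The constants are not optimized, and we report no experiments.

## References

[1] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS, 2016.

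[2] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS, 2012.

[3] S. Milli, J. Miller, A. Dragan, M. Hardt. The social cost of strategic classification. FAT*, 2019.

[4] Z. Zuo, M. M. Khalili. Individual fairness in strategic classification. arXiv:2602.05084.

[5] R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. JMLR, 2023.

[6] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426.

[7] B. Trachtenberg, N. Rosenfeld. Strategic classification with non-linear classifiers. NeurIPS, 2025.

[8] M. Braverman, S. Garg. The role of randomness and noise in strategic classification. FORC, 2020.

[9] J. Geary, H. Gouk. Strategic classification with randomised classifiers. arXiv:2502.01313.

[10] E. Perez-Richet, V. Skreta. Test design under falsification. Econometrica, 2022.

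[11] C. A. Rogers. A note on coverings. Mathematika, 1957.

[12] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC, 2012.

[13] M. Kneser. Über den Rand von Parallelkörpern. Math. Nachr., 1951.

[14] P. Nayar. Reverse isoperimetric inequalities for parallel sets. arXiv:2102.03680.

[15] E. S. Barnes, N. J. A. Sloane. New lattice packings of spheres. Canad. J. Math., 1983.

[16] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

[17] J. A. Clarkson. Uniformly convex spaces. Trans. AMS, 1936.

[18] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[19] E. J. McShane. Extension of range of functions. Bull. AMS, 1934.

## A Proofs

### A.1 Proof for Theorem 3.1

Take the distribution of Theorem 3.2. Let $N$ be the support of the negative class and $\gamma$ the distance between the classes. The rule $h(x)=\min\{1,M\operatorname{dist}(x,N)\}$ is $M$-Lipschitz and has error at most $\Pr\{Y=1\}(1-\min\{1,M\gamma\})$. Every strategic classifier has error at least $\Pr\{Y=1\}$. Hence $\Pi\ge\min\{1,M\gamma\}/129$.

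Clearly $\Pi\le1$. For $1<p<\infty$, the upper bound follows from Theorem 4.1. For $p\in\{1,\infty\}$, use $S=\{h\ge T\}$ with $T$ uniform on $[0,1]$. Then
$$\Pr\{\operatorname{dist}(x,S)\le\rho\}=\max_{\|v\|\le\rho}h(x+v).$$
This function is $M$-Lipschitz and within $M\rho$ of $h(x)$. Identity (7) below shows that the BRC is $2M/\lambda$-Lipschitz. Thus $\Pi\le Mr$. ∎

### A.2 Proof for Theorem 3.2

Rescale so that $r=1$, and let $B$ be the closed unit ball. Effective regions are the sets $S+B$. By averaging, it suffices to treat deterministic classifiers.

We use the following **exchange principle** twice. Suppose that $x$ and $x'$ choose $y$ and $y'$ from a finite set by minimizing a cost $C$, with finite minima and ties broken by a fixed order. If
$$C(x,y')+C(x',y)\le C(x,y)+C(x',y'),$$
then both choices are optimal for both points, so $y=y'$.

#### A.2.1 Three hyperplanes

We obtain separation $\gamma=(2d)^{-1/p}$ for every $p$. This proves the theorem for $p\ge2$. It also covers any bounded range of $d$ when $p<2$.

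Let $\mu$ be uniform on $\{0\}\times[-2d,2d]^{d-1}$, and let $\nu$ be uniform on $\{\pm\gamma\}\times[-2d-1,2d+1]^{d-1}$. The second set has at most four times the $(d-1)$-volume of the first. We claim that
$$\mu(S+B)\le8\nu(S+B).\tag{3}$$
The distribution $(\mu+8\nu)/9$, with $\mu$ labeled positive and $\nu$ negative, then has the required properties.

For $p=\infty$, a unit ball containing $(0,\bar x)$ contains $(1,\bar x)$ or $(-1,\bar x)$. This gives (3).

Let $p<\infty$. First take $S$ finite and $1<\rho<2$, and put $t=(1-\frac1{2d})^{1/p}$. For $x=(0,\bar x)\in\operatorname{supp}\mu\cap(S+\rho B)$, let $y=(y_1,\bar y)$ be its nearest point of $S$. Map $x$ to
$$\big(\pm\gamma,\ \bar y+t(\bar x-\bar y)\big),$$
using the sign of $y_1$, and the plus sign if $y_1=0$.

The image lies in $\operatorname{supp}\nu$ and within distance $\rho$ of $y$. The latter is immediate if $|y_1|\ge\gamma$, and otherwise follows from $\gamma^p+t^p\rho^p\le\rho^p$.

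Suppose that $x$ and $x'$ have the same image. With $u=\bar x-\bar y$ and $u'=\bar x'-\bar y'$, we get
$$\bar x-\bar y'=(1-t)u+tu',\qquad \bar x'-\bar y=tu+(1-t)u'.$$
Convexity of $\|\cdot\|_p^p$ and the exchange principle give $y=y'$, and hence $x=x'$. So the map is injective. On each nearest-point cell it multiplies volume by $t^{d-1}\ge1/2$. Therefore $\mu(S+\rho B)\le8\nu(S+\rho B)$.

For closed $S$, the compact set $\operatorname{supp}\mu\cap(S+B)$ is covered by finitely many open balls of radius $\rho$ centered in $S$. Thus $\mu(S+B)\le8\nu(S+\rho B)$. Letting $\rho\downarrow1$ proves (3).

#### A.2.2 Two lemmas for $p<2$

From now on $p\in[1,2)$ is fixed and $d$ is sufficiently large. Put $b=\lceil\log_2(d+1)\rceil$.

**Lemma A.1.** Let $\mu,\nu$ be finitely supported probability measures whose supports are at distance at least $\gamma$. Suppose that every effective region $E$ satisfies
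$$\mu(E)\le8\nu(E)+\tfrac12.\tag{4}$$
Then some distribution with separation at least $\gamma$ has properties 2 and 3 of Theorem 3.2.

*Proof.* Choose an effective region $E^*$ maximizing $\mu(E)-32\nu(E)$. The empty region is allowed, so $\nu(E^*)\le1/32$. By (4), $\mu(E^*)\le3/4$.

Let $\mu'$ be $\mu$ restricted to the complement of $E^*$. Comparing $E^*$ with $E\cup E^*$ gives $\mu'(E)\le32\nu(E)$ for every effective region $E$. Normalize $\mu'+32\nu$, labeling $\mu'$ positive and $\nu$ negative. The positive mass is at least $\frac{1/4}{1/4+32}=\frac1{129}$. ∎

**Lemma A.2.** Let $\tau_j=2^j\tau_0$ for $0\le j\le J$, let $\gamma\ge\tau_J$, and put $n_j=(\gamma/\tau_j)^p$. There is a lattice $\Lambda$ with $\tau_J\mathbb Z^d\subseteq\Lambda\subseteq\tau_0\mathbb Z^d$ such that:

- every $v\in\Lambda\setminus\tau_J\mathbb Z^d$ has $\|v\|_p>\gamma$;
- $\Lambda$ has index at most $2^{4bn_j}$ in $\Lambda_j=\Lambda+\tau_j\mathbb Z^d$.

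*Proof.* There are fewer than $2^{b\lfloor n_j\rfloor}$ nonzero binary vectors of weight at most $n_j$. By a union bound over a random matrix, some $0/1$ matrix $H_j$ with $b\lfloor n_j\rfloor$ rows annihilates none of them modulo 2. Define
$$\Lambda=\tau_0\{w\in\mathbb Z^d:\ H_jw\equiv0\pmod{2^{j+1}}\text{ for all }j<J\}.$$

Write $v\in\Lambda\setminus\tau_J\mathbb Z^d$ as $\tau_jw$, where $j<J$ and the integer vector $w$ has an odd entry. Then $H_jw\equiv0\pmod2$, so more than $n_j$ entries are odd. Thus $\|v\|_p>\gamma$.

On $\tau_j\mathbb Z^d$, the constraints with $i<j$ hold automatically. The $i$-th residue, for $i\ge j$, takes at most $2^{(i+1-j)bn_i}$ values. Finally, $\sum_{i\ge j}(i+1-j)n_i\le4n_j$. ∎

In both applications $1/\tau_J$ is an integer. Put
$$Q=[0,32d)^d,\qquad Q'=[-8,32d+8)^d,\qquad V=\Lambda\cap Q,\qquad n=|V|.$$
Then $n\ge32^d$, and periodicity gives
$$|\Lambda\cap Q'|\le2n,\qquad|\Lambda_j\cap Q'|\le2n\,2^{4bn_j}.\tag{5}$$

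#### A.2.3 The case $p=1$

Apply Lemma A.2 with $J=b$ and $\gamma=\tau_J=1/(12b^2)$. Distinct points of $\Lambda$ are at distance at least $\gamma$. We show that effective regions have VC dimension $o(n)$ on $V$.

Let $U\subseteq V$ be shattered. Each $x\in U$ lies in a unit ball containing no other point of $U$. Inside it, choose a ball of radius $1/2$ with $x$ on its boundary. Its center $y$ can be taken on a ray from $x$ through the original center.

Let $R_x$ be the coordinate box with opposite corners $x$ and $y$. For $z\in R_x$ and $x'\in U\setminus\{x\}$,
$$\|z-x'\|_1>\tfrac12-\|z-y\|_1=\|z-x\|_1.$$
Thus the boxes $R_x$ are pairwise disjoint subsets of $Q'$.

Put $v=y-x$, $k_j=|\{i:|v_i|\ge\tau_j\}|$ and $k=\sum_i\lfloor|v_i|/\gamma\rfloor$. Each coordinate satisfies
$$|v_i|\le\tau_0+\sum_{j<J}\tau_j\mathbf 1[|v_i|\ge\tau_j]+\gamma\lfloor|v_i|/\gamma\rfloor.$$
Since $\|v\|_1=6b^2\gamma$ and $d\tau_0\le\gamma$, summing gives
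$$6b^2\le1+\sum_{j<J}k_j/n_j+k.$$
Hence one of two cases holds.

- If $k_j\ge5bn_j$ for some $j<J$, then $R_x$ contains at least $2^{5bn_j}$ points of $x+\tau_j\mathbb Z^d\subseteq\Lambda_j$.
- Otherwise $1+k\ge b^2$, and $R_x$ contains at least $b^2$ points of $x+\gamma\mathbb Z^d\subseteq\Lambda$.

By disjointness and (5),
$$|U|\le2n\Big(b^{-2}+\sum_{j<J}2^{-bn_j}\Big)=o(n).$$

By the Sauer–Shelah lemma, effective regions have $e^{o(n)}$ traces on $V$. Partition $V$ uniformly at random into $P$ and $N$. For each trace $E$, Hoeffding's inequality bounds the probability that $|P\cap E|-|N\cap E|>n/6$ by $e^{-n/72}$. So some partition avoids all these events and has $|P|,|N|\ge n/3$. The uniform measures on $P$ and $N$ satisfy (4), and Lemma A.1 completes this case.

#### A.2.4 The case $1<p<2$

We enlarge $B$ slightly and show that this at most doubles the number of lattice points covered. We then show that few enlarged balls suffice to cover everything that $S+B$ covers in $V$. A union bound over a random positive class finishes the proof.

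Put $\kappa=(p-1)/100$ and
$$G(u)=\sum_i|u_i|^p,\qquad W(u)=\sum_i|u_i|^{2p}\ge G(u)^2/d.$$
Let $\tilde G=G-\kappa W$ on $[-2,2]^d$ and $\tilde G=\infty$ elsewhere. Put $\tilde B=\{\tilde G\le1\}$.

Differentiating twice shows that $|t|^p-\kappa|t|^{2p}$ is convex on $[-2,2]$. It is also $4$-Lipschitz there. Since $W\le4G$ on the cube, every $u\in\tilde B$ has $G(u)\le1.05$ and $\|u\|_\infty\le1.05$.

**Lemma A.3.** Let $\Gamma$ be a translate of $\tau\mathbb Z^d$ with $\tau\le\kappa/(16d)$. For every finite $S$,
$$|\Gamma\cap(S+\tilde B)|\le2\,|\Gamma\cap(S+B)|.$$

*Proof.* Put $D(t)=2\kappa t^{p+1}$, so that $D'(t)\le6\kappa t^p\le1/2$ on $[0,2]$. Take independent uniform $\zeta_i\in[0,1)$ and define
$$m_i(t)=\tau\lfloor D(t)/\tau+\zeta_i\rfloor.$$
This function is nondecreasing and vanishes at $0$. It has mean $D(t)$ and variance at most $\tau D(t)$.

Call $t$ *good for $i$* if $t-m_i(t)>t'-m_i(t')$ for every $t'\in[0,t)$. If $t$ is not good, some $t'$ satisfies
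$$0<t-t'\le m_i(t)-m_i(t')<(t-t')/2+\tau.$$
Then $t-t'<2\tau$, so $m_i(t)-m_i((t-2\tau)_+)\ge\tau$. By Markov's inequality, this has probability at most $2D'(t)\le12\kappa t^p$.

For $x\in\Gamma\cap(S+\tilde B)$, choose $y\in S$ minimizing $\tilde G(x-y)$, and put $u=x-y$. Define $z\in\Gamma$ by
$$z_i=x_i-\operatorname{sign}(u_i)\,m_i(|u_i|).$$
Call $x$ *successful* if each $|u_i|$ is good for $i$ and $z\in y+B$.

All coordinates are good with probability at least $3/4$. In that event $m_i(|u_i|)\le|u_i|$, so
$$G(z-y)\le G(u)-R,\qquad R=\sum_i|u_i|^{p-1}m_i(|u_i|).$$
If $G(u)\le1$, this gives success. Otherwise $W(u)\ge1/d$. The variable $R$ has mean $2\kappa W(u)$ and variance at most $4\tau\kappa W(u)$. Chebyshev's inequality gives
$$\Pr\{R<\kappa W(u)\}\le4\tau d/\kappa\le1/4.$$
Since $G(u)-\kappa W(u)\le1$, every $x$ succeeds with probability at least $1/2$. Fix the $\zeta_i$ so that at least half of the points succeed.

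It remains to show that $x\mapsto z$ is injective on successful points. Write $u=v+w$ with $v=z-y$ and $w=x-z$. On good values, $v_i$ is a strictly increasing function of $u_i$, and $w_i$ is a nondecreasing one.

If $x$ and $x'$ have the same image, then $x-y'=v'+w$ and $x'-y=v+w'$. In each coordinate, these two values lie between $u_i$ and $u_i'$ and have sum $u_i+u_i'$. Convexity and the exchange principle give $y=y'$. Then $v=v'$, so $u=u'$ and $x=x'$. ∎

**Parameters.** Choose integer powers of two $L,\theta_0,\theta_J$ with
$$\frac{256\sqrt d}\kappa\le L<\frac{512\sqrt d}\kappa,\qquad \tfrac12(8d)^{-1/p}<\theta_0\le(8d)^{-1/p},\qquad d^{-1/2}\le\theta_J<2d^{-1/2}.$$
Here $J$ is determined by $\theta_J=2^J\theta_0$, and $1\le J\le b$ for large $d$. Put
$$\theta_j=2^j\theta_0,\qquad\tau_j=\theta_j/L,\qquad\gamma=(128b^2)^{-1/p}/L.$$
Then $n_j=\theta_j^{-p}/(128b^2)$. In particular, $n_J\to\infty$, $8bn_0\le d$ and $\tau_J\le\kappa/(16d)$. The separation $\gamma$ has the order required by the theorem. Take $\Lambda$ from Lemma A.2.

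**Lemma A.4.** Every finite $S$ has a subset $S_0$ of size at most $m=2(b+1)n\,2^{-4bn_J}$ such that
$$V\cap(S+B)\subseteq S_0+\{\tilde G\le1-\kappa/(8d)\}.$$

*Proof.* Put $\sigma=\kappa\theta_J^p/8$. Call $x\in V\cap(S+B)$ *deep* if $\min_{y\in S}\tilde G(x-y)\le1-\sigma$.

*Deep points.* Assign to each deep $x$ a minimizer $y$. Group these points by the cell of the grid $8\tau_0\mathbb Z^d$ containing $(x+y)/2$. Each such cell lies in $Q'$ and contains $8^d$ points of $\Lambda_0=\tau_0\mathbb Z^d$. By (5), the number of groups is at most
$$2n\,2^{4bn_0}8^{-d}\le2n\,2^{-4bn_J}.$$
Choose one pair $(x',y')$ from each group and put $y'$ in $S_0$.

For another pair $(x,y)$ in the group, set $u=x-y$, $u'=x'-y'$ and $w=(x+y-x'-y')/2$. Then
$$x-y'=\tfrac{u+u'}2+w,\qquad x'-y=\tfrac{u+u'}2-w,$$
and both vectors lie in $[-2,2]^d$. The inequality $|s+t|^p+|s-t|^p\le2|s|^p+2|t|^p$, with the convexity of $W$ and $\tilde G$, gives
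$$\tilde G(x-y')+\tilde G(x'-y)\le\tilde G(u)+\tilde G(u')+2G(w).$$
Here $\tilde G(x'-y)\ge\tilde G(u')$, and $2G(w)\le2d(8\tau_0)^p\le16L^{-p}\le\sigma/2$. Therefore, for large $d$,
$$\tilde G(x-y')\le1-\sigma/2\le1-\kappa/(8d).$$

*The remaining points.* For each such $x$, choose $y\in S$ minimizing $G(x-y)$, and put $u=x-y$. Since $G(u)\le1$ and $\tilde G(u)>1-\sigma$, we have $G(u)>1/2$ and $W(u)<\theta_J^p/8$.

Coordinates of modulus at least $\theta_J$ therefore contribute at most $1/8$ to $G(u)$. Those of modulus below $\theta_0$ also contribute at most $1/8$. So for some $j<J$, the coordinates with modulus in $[\theta_j,2\theta_j)$ contribute at least $1/(4b)$. It follows that
$$|\{i:|u_i|\ge\theta_j\}|\ge\theta_j^{-p}/(16b)=8bn_j.$$
Assign $x$ one such *type* $j$.

Fix a type, and write $\theta=\theta_j$ and $\tau=\tau_j$. Call coordinate $i$ *active* if $|u_i|\ge\theta$. Let $R_x$ consist of the points $x-w$ with $w_i=0$ on inactive coordinates and
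$$\operatorname{sign}(u_i)\,w_i\in\Big[\tfrac{|u_i|-\theta}2,\ \tfrac{|u_i|-\theta}2+2\tau\Big]$$
on active ones. This box lies in $Q'$ and contains at least $2^{8bn_j}$ points of $x+\tau\mathbb Z^d\subseteq\Lambda_j$.

Choose a maximal disjoint family of these boxes, and put the corresponding points $y$ in $S_0$. By (5), the family has at most $2n\,2^{-4bn_j}\le2n\,2^{-4bn_J}$ members. Summing over the types and the deep points gives $|S_0|\le m$.

Every $R_x$ meets a chosen box $R_{x'}$ of its type, so $x-w=x'-w'$ for some admissible $w,w'$. We claim that
$$G(x-y')+G(x'-y)-G(u)-G(u')\le512/L^2.\tag{6}$$

Fix a coordinate. By symmetry, assume $\delta=u_i-u_i'\ge0$. Put $s=w_i-w_i'$ and $\phi(t)=|t|^p$. The definition of the boxes gives $s\le\delta/2+4\tau$. The coordinate contributes
$$\phi(u_i'+s)+\phi(u_i-s)-\phi(u_i)-\phi(u_i')$$
to (6). There are three cases.

- If $0\le s\le\delta$, the contribution is nonpositive by convexity.
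- If $s>\delta$, then $\delta<s<8\tau$.
- If $s<0$, the coordinate is active for both points and has the same sign for both. Then $s\ge\delta/2-2\tau$, so $|s|\le2\tau$ and $\delta<4\tau$.

In the last two cases $s\ne0$, so at least one of $u_i,u_i'$ has modulus at least $\theta$. All four arguments lie within $8\tau\le\theta/2$ of it. The contribution is thus at most
$$|s|\,|s-\delta|\,\phi''(\theta/2)\le256\,\tau^2\theta^{p-2}.$$
At most $2\theta^{-p}$ coordinates are active for one of the two points. This proves (6).

Since $G(x'-y)\ge G(u')$, we obtain $G(x-y')\le1+512/L^2\le1+\kappa/(8d)$. Either $G(x-y')\le1/2$ or $W(x-y')\ge1/(4d)$. In both cases $\tilde G(x-y')\le1-\kappa/(8d)$. ∎

**The distribution.** Put each point of $V$ in $P$ independently with probability $\eta=2^{-3bn_J}$. Note that $\eta n\to\infty$.

Let $\mathcal E$ be the family of unions of at most $m$ translates of $\{\tilde G\le1-\kappa/(16d)\}$ by points of $d^{-3}\mathbb Z^d\cap Q'$. Then
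$$\ln|\mathcal E|=O(mdb)=o(\eta n).$$
For fixed $E\in\mathcal E$, Bernstein's inequality shows that
$$|P\cap E|\le\eta|V\cap E|+\eta n/4$$
except with probability at most $e^{-\eta n/40}$. We may therefore fix $P$ so that this holds for every $E\in\mathcal E$ and $|P|=(1+o(1))\eta n$.

Let $N$ consist of the points of $\Lambda\cap Q'$ at distance greater than $\gamma$ from $P$. By Lemma A.2, a lattice vector of norm at most $\gamma$ equals $\tau_Jw$ with $w\in\mathbb Z^d$ and $\|w\|_1\le n_J$. There are at most $(2d+1)^{n_J}\le2^{2bn_J}$ such vectors. Hence $N$ omits only $o(n)$ points of $\Lambda\cap Q'$.

Let $\mu$ and $\nu$ be uniform on $P$ and $N$. To check (4) for a closed set $S$, retain one nearest point of $S$ for each point of $V\cap(S+B)$. This preserves $\mu(S+B)$ and does not increase $\nu(S+B)$. Now $S$ is finite and $S+B\subseteq Q'$.

Take $S_0$ from Lemma A.4 and round it to $d^{-3}\mathbb Z^d$. Rounding changes the relevant values of $\tilde G$ by at most $4d^{-2}\le\kappa/(16d)$. We obtain $E\in\mathcal E$ with
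$$V\cap(S+B)\subseteq E\subseteq S+\tilde B.$$
Applying Lemma A.3 to each coset of $\tau_J\mathbb Z^d$ in $\Lambda$ gives
$$|P\cap(S+B)|\le2\eta\,|\Lambda\cap(S+B)|+\frac{\eta n}4\le2\eta\,|N\cap(S+B)|+\Big(\frac14+o(1)\Big)\eta n.$$
Divide by $|P|$ and use $|N|\le2n$. This proves (4) for large $d$, and Lemma A.1 completes the proof of Theorem 3.2. ∎

### A.3 Proof for Theorem 4.1

The score $l_Z$ is upper semicontinuous, so $S$ is closed. Put
$$\Sigma_\rho(x)=\max_{\|y-x\|\le\rho}l_Z(y),\qquad \hat Y_\rho(x)=\Pr\{\operatorname{dist}(x,S)\le\rho\}.$$
Then $\hat Y_\rho(x)$ is the expectation of $\Sigma_\rho(x)$ clipped to $[0,1]$.

**Fairness.** By (2), $|l_{Z+v}(y+v)-l_Z(y)|\le M\|v\|$. Since $Z+v$ has the same law as $Z$, every $\hat Y_\rho$ is $M$-Lipschitz. Moreover,
$$c_{\mathscr F}(x)=\int_0^r\big(\hat Y_r(x)-\hat Y_\rho(x)\big)\,dg(\rho).\tag{7}$$
As $g(r)=1/\lambda$, the BRC is $2M/\lambda$-Lipschitz.

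**Accuracy.** Write $\omega(t)=|t^q-r^q|^{1/q}$ and $m=\operatorname{dist}(x,Z)/2$. We claim that, for every $Z$,
$$|\Sigma_\rho(x)-h(x)|\le8KM\big(\omega(m)+\omega(\rho)\big).\tag{8}$$
We use the subadditivity of $t\mapsto t^{1/q}$ throughout.

For the upper estimate, let $\|y-x\|\le\rho$. The first term of (2) is at most $h(x)+M\omega(\rho)$. For an anchor $z$, put $s=\|y-z\|$ and apply (1) to $x-y$ and $y-z$. Since $\|x-z\|\ge2m$,
$$\|x-(2y-z)\|^q\le(2K)^q\Big(\frac{\rho^q+s^q}2-m^q\Big).$$
Consequently,
$$\|x-(2y-z)\|\le2K\big((s^q-r^q)_+^{1/q}+\omega(\rho)+\omega(m)\big).$$
The penalty in (2) cancels the first summand, which proves the upper estimate.

For the lower estimate, let $z$ be an anchor nearest to $x$. Move from $x$ toward $z$ by $\min\{m,\rho\}$, reaching $y$. Then $z$ is also nearest to $y$. If $m\le\rho$, we have $2y-z=x$ and $l_Z(y)\ge h(x)-2KM\omega(m)$.

If $m>\rho$, put $\Delta=(m^q-\rho^q)^{1/q}\le\omega(m)+\omega(\rho)$. Now $s=2m-\rho$ and $\|2y-z-x\|=2(m-\rho)\le2\Delta$. From $s\rho\le m^2$ and $s\le2m$,
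$$s^q-m^q\le s^q\big(1-(\rho/m)^q\big)\le2^q\Delta^q.$$
Thus $l_Z(y)\ge h(x)-2M\Delta-2KM(2\Delta+\omega(m))$, which completes (8).

For Poisson anchors, $\xi=(m/r)^d$ is exponential with mean one. Using $|e^t-1|\le|t|\max\{1,e^t\}$,
$$\mathbb E\,\omega(m)\le r(q/d)^{1/q}\,\mathbb E\big[|\ln\xi|^{1/q}\max\{1,\xi\}\big]\le3r\,d^{-1/q}.$$
The last step follows from the Cauchy–Schwarz and Jensen inequalities, with $\mathbb E|\ln\xi|\le1+1/e$, $\mathbb E\max\{1,\xi\}^2=1+4/e$ and $q^{1/q}\le e^{1/e}$.

Clipping cannot increase the distance to $h(x)\in[0,1]$. Taking expectations in (8) therefore gives both accuracy claims.

**Effort.** The first term of (2) gives $\hat Y_\rho(x)\ge h(x)-Mr$ for every $\rho\ge0$. Substituting this and $\hat Y_r(x)\le h(x)+\varepsilon$ in (7) gives $c_{\mathscr F}(x)\le(Mr+\varepsilon)/\lambda$. ∎

### A.4 Proof for Theorem 4.2

The law of the shifted grid is translation invariant, so only the estimate of $\mathbb E\,\omega(m)$ changes. The variable $\xi=(m/r)^p$ is the average of $d$ independent copies of $(p+1)U^p$, with $U$ uniform on $[0,1]$. It has mean one and variance at most $p/(2d)$.

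For $p\ge2$, we have $\omega(m)=r|\xi-1|^{1/p}$. For $p<2$, we have $\xi\le3$ and
$$\omega(m)=r|\xi^{2/p}-1|^{1/2}\le r|\xi^2-1|^{1/2}\le2r|\xi-1|^{1/2}.$$
In both cases Jensen's inequality gives $\mathbb E\,\omega(m)\le2r\,d^{-1/(2q)}$. Apply (8). ∎

### A.5 Proof for Theorem 4.3

Let $P$ be the support of the positive class. Take Poisson anchors with mean $t=\ln(1/\beta)$ per ball of radius $2r$, and accept the closed set
$$S=\{(x+z)/2:\ x\in P,\ z\in Z,\ \|x-z\|\le2r\}.$$
A positive individual is rejected with probability at most $e^{-t}=\beta$.

Suppose that a negative individual $x'$ reaches $y=(x+z)/2\in S$. Applying (1) to $x'-y$ and $y-z$ gives
$$\|x'-z\|^q\le(2r)^q-(\gamma/K)^q.$$
An anchor lies this close to $x'$ with probability at most $t\beta$. The expected error is at most $\beta(1+t)$, so some realization attains this bound.

For the Euclidean lower bound, place the positive class at the origin and spread the negative class uniformly on the sphere of radius $\gamma$. If the origin is accepted, then $sv\in S$ for some unit vector $v$ and some $s\in[0,r]$.

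Every $x$ on the sphere with $\langle x,v\rangle\ge\gamma^2/(2r)$ is within distance $r$ of both $0$ and $rv$, and hence of $sv$. Let $\sigma\le1/2$ be the fraction of the sphere in this cap. The cap has at least the area of its flat base. Writing $v_d$ for the volume of the unit ball,
$$\sigma\ge\frac{v_{d-1}}{d\,v_d}\Big(1-\frac{\gamma^2}{4r^2}\Big)^{(d-1)/2}\ge\frac\beta{\sqrt{2\pi d}}.$$
Give the origin mass $\sigma/(1+\sigma)$. Whether or not it is accepted, the error is at least $\sigma/(1+\sigma)\ge\beta/(4\sqrt d)$. ∎

### A.6 Proof for Theorem 5.1

Run Algorithm 1 for each group. By Theorem 4.1, every individual's acceptance probability changes by at most $\varepsilon$. The error and every conditional acceptance rate therefore change by at most $\varepsilon$, which gives the first claim.

For statistical parity, restore each group's acceptance rate to its value under $h_a$. If the rate is too high, mix the classifier with the one that rejects everyone. If it is too low, mix it with the one that accepts everyone. Neither operation increases the Lipschitz constant of the outcome or of the BRC. Within a group, all outcomes move in the same direction, with mean change at most $\varepsilon$. The error therefore increases by at most a further $\varepsilon$. ∎
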